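\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CEA}{\mathrm{CellularEA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{\textbf{Global Coordination is Necessary for Constant-Stretch\\
Multi-Agent Path Finding on Full Grids:\\
An Isoperimetric Law for Cellular Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

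\begin{abstract}
Labelled agents stand on an obstacle-free $n\times n$ grid, each within distance $d$ of its goal. They move
synchronously, may follow one another along paths and cycles, and remain on the grid throughout. A central
planner can always route them in $O(d)$ steps. We show that this \emph{constant stretch} cannot be achieved
locally, and we determine how much communication it takes. On the full grid with $d=2$, robots with constant
communication range have optimal worst-case makespan $\Theta(n)$, even with global coordinates, unbounded
messages, shared randomness and failure probability $1/2$. For Aono's cellular machines, with $k$ one-bit
global flags, unrestricted local state and a start set $S$ known offline, we give a tight bound for
\emph{every} $S$. Fix $d\ge2$ and an arrival time $H\ge C_0d$, where $C_0$ is an absolute constant. Up to
constants depending on $d$ and $H$, the optimal number of rounds, deterministic or randomized, is the least
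$r\ge1$ such that
\[
|U|\le r^2\,(1+|\partial U|+kr)\qquad\text{for all }U\subseteq S,
\]
where $\partial U$ is the edge boundary of $U$ in the grid. On the full grid this is of order
$1+\min\{n,(n^2/k)^{1/3}\}$. We also give a single rule, independent of $S$, with makespan $O(d)$ and viewing
radius $O(d+\ell)$ whenever neither the starts nor the goals fill an $\ell\times\ell$ square. The lower bound
turns conservation of agents into a linearity test over the integers. The upper bound stores the rounding
errors of a fractional flow in vacancies.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} multi-agent path finding; exact arrival; constant stretch; cellular machine;
locality; global flags; linearity testing; flow rounding; isoperimetry.

\section{Introduction}
\label{sec:intro}

\subsection{The obstruction}

Fill a grid with agents and give each a goal at most two steps away. Demaine, Fekete, Keldenich, Meijer and
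Scheffer~\cite{demaine}, and independently Yu~\cite{yu}, proved that all agents can reach their goals in a
constant number of steps, however large the grid is. Their algorithms decompose a flow that is defined on the
whole grid. We ask whether nearby information would be enough.

The difficulty comes from long closed streams of agents, each of which must advance by one unit. In a full
region nothing can accumulate, so a stream advances at the same moment along its whole length. One stream is
easy: every agent on it acts at a time fixed in advance. But many streams can run through a band that is too
narrow for all of them to advance at once. They must then take turns, and an agent that sees only its own
stream does not know whose turn it is. We call this the \emph{turn-taking obstruction}.

A planner might try to escape by splitting streams, merging them or creating new ones. We show that this does
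not help. The flux that a local planner sends through a band in a given step must be an affine function of the
total flux requested, with an \emph{integer} slope. The slopes of all steps add up to one. Some step therefore
has slope at least one, and that step overloads the band.

\subsection{Why the open grid}

Aono~\cite{aono} introduced cellular machines for exact-arrival multi-agent path finding. These have one
automaton for each agent, location and time, local channels, and $k$ global flag bits per round. He constructed
topologies with $N$ cells on which machines that communicate in only one temporal direction need $\Omega(N/k)$
rounds, while bidirectional machines need $O(1)$. Each of those instances has a unique solution, and its agents
are confined to prescribed branches.

That leaves open how fast a bidirectional machine can be on an ordinary map. The open grid with ample time is a
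favourable test. All agents share one graph, every query is feasible, and no trajectory is prescribed. We find
that the answer is governed by how densely the agents are packed, and we identify the measure of density that
matters.

\subsection{How to read the title}

\begin{enumerate}[leftmargin=2.6em,itemsep=2pt,label=(N\arabic*)]
\item \textbf{The motion model.} An agent may enter a location that another agent is leaving. Agents occupy
space until the common arrival time, and may visit their goals earlier.
\item \textbf{The resource.} We count communication radius and global bits. Local computation is free.
\item \textbf{The necessity.} It is a worst-case statement about queries of displacement two. On the full grid
with constant arrival time, a planner with viewing radius $\rho$ and $\beta$ global bits needs
$\rho^2(\beta+1)=\Omega(n^2)$.
\end{enumerate}

\subsection{Contributions}

\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
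\item \textbf{Theorem~\ref{thm:main}} determines, up to constants, the round complexity of cellular machines
for every start set and every number of flags, at fixed displacement $d\ge2$ and fixed arrival time
$H\ge C_0d$.
\item \textbf{Theorem~\ref{thm:lower}} is the lower bound behind it. It allows arbitrary query-dependent advice
and gives an exponentially small success probability below the threshold.
\item \textbf{Corollary~\ref{cor:robots}} shows that decentralized robots with constant communication range
have worst-case makespan $\Theta(n)$ on full-grid instances whose optimum is $O(1)$.
\item \textbf{Theorems~\ref{thm:routing} and~\ref{thm:upper}} give constant-stretch schedules that are computed
locally where there are vacancies. \textbf{Theorem~\ref{thm:porous}} shows that, for deterministic rules that
do not know the start set, the optimal sum of radius and makespan is $\Theta(d+\ell)$ on queries with no full
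$\ell\times\ell$ square of starts or of goals.
\end{enumerate}

\subsection{Relation to the direction theorem}

From~\cite{aono} we take the machine class and the device of fixing the flag transcript so that the remaining
computation is local. We do not use its gadgets. Its lower bounds count forced outputs, whereas ours must hold
for every choice among many valid schedules. Its $\Omega(N/k)$ bound for one-directional machines reappears as
Corollary~\ref{cor:direction}, now on the open grid, with any constant slack, and for randomized machines.
Randomization, edge conflicts and sharper bidirectional upper bounds are listed as open in~\cite{aono}. We treat
all three on grids.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Instances}

Let $V=\{1,\dots,n\}^2$, $n\ge3$, be the four-neighbour grid. Its vertices are \emph{locations}. We write
$\dist$ for graph distance and $\Ball(v,\rho)$ for the closed ball. For $U\subseteq V$, the set $\partial U$
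consists of the grid edges with exactly one end in $U$. In particular $\partial V=\varnothing$. Implied constants
are absolute unless we say otherwise.

\begin{definition}[Queries and schedules]
A \emph{start set} is a nonempty $S\subseteq V$. Agents are named by their starts. A \emph{$d$-query} is an
injection $\theta:S\to V$ with $\dist(s,\theta(s))\le d$ for all $s$. A \emph{schedule} of horizon $H\ge d$
gives each agent an $H$-step walk from $s$ to $\theta(s)$, waiting allowed, such that no two agents are at the
same location at the same time. It is \emph{swap-free} if no two agents traverse one edge in opposite directions
in the same step. An unoccupied location is a \emph{vacancy}.
\end{definition}

Our lower bounds allow swaps, as in~\cite{aono}. Our upper bounds are swap-free, as in~\cite{demaine,yu}. The
results therefore hold under either convention.

\subsection{The isoperimetric scale}

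\begin{definition}
For an integer $k\ge0$, let $r_k(S)$ be the least integer $r\ge1$ such that
$|U|\le r^2(1+|\partial U|+kr)$ for all $U\subseteq S$.
\end{definition}

Reading $|U|/0$ as $\infty$, we have
\[
r_k(S)=\Theta\Biggl(1+\max_{\varnothing\ne U\subseteq S}\,
\min\biggl\{\Bigl(\frac{|U|}{1+|\partial U|}\Bigr)^{1/2},\Bigl(\frac{|U|}{k}\Bigr)^{1/3}\biggr\}\Biggr).
\]
Thus $r_0(S)$ is essentially the inverse square root of a Cheeger constant of $S$. Here are three examples.

\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
start set & order of $r_k(S)$\\
\midrule
the full grid & $1+\min\{n,(n^2/k)^{1/3}\}$\\
exactly one vacancy in each square of an $\ell\times\ell$ tiling, $\ell\ge2$ & $1+\min\{\ell,(n^2/k)^{1/3}\}$\\
one solid $\ell\times\ell$ square, $\ell<n$ & $1+\min\{\sqrt\ell,(\ell^2/k)^{1/3}\}$\\
\bottomrule
\end{tabular}
\end{center}

In each row, $U=S$ gives the lower estimate. In the second row every square that meets $U$ contains an edge of
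$\partial U$, so $|U|\le\ell^2|\partial U|$. In the third, every grid row that meets $U$ contains such an edge,
so $|U|\le\ell|\partial U|$.

\subsection{Two known tools}

\begin{lemma}[Box routing {\cite[Lemma~2]{demaine}}]
\label{lem:box}
In an $n_1\times n_2$ rectangle with $n_1,n_2\ge3$, any placement of labelled agents can be changed into any
other by $O(n_1+n_2)$ swap-free steps inside the rectangle.
\end{lemma}

A \emph{flow} on a graph is an antisymmetric real function $x$ on oriented edges, and $\dv x(v)$ is the net
outflow at $v$. To \emph{round} a number is to replace it by its floor or its ceiling. The next lemma is the
integrality theorem for network flows; see~\cite{schrijver}.

\begin{lemma}[Flow rounding]
\label{lem:integral}
For every flow $x$ on a finite graph there is an integer flow $g$ such that each $g(e)$ is a rounding of $x(e)$
and each $\dv g(v)$ is a rounding of $\dv x(v)$.
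\end{lemma}

\section{The machine class}
\label{sec:class}

\subsection{Cellular machines on the grid}

We specialize the class $\CEA(k)$ of~\cite{aono} to the time-expanded grid.

\begin{definition}[Cellular machines]
\label{def:class}
Fix $n$, $S$ and $H$. There is one finite automaton for each \emph{cell} $(s,v,t)$ with $s\in S$, $v\in V$ and
$0\le t\le H$. Its program may depend on $n,S,H,d$ and on its address.
\begin{description}[leftmargin=1.4em,itemsep=2pt]
\item[Channels.] Temporal edges join $(s,v,t)$ to $(s,u,t+1)$ when $\dist(u,v)\le1$. Conflict edges join cells
with the same $(v,t)$. In each synchronous round one message of unrestricted size crosses each edge in each
direction.
\item[Input.] A cell is told whether it is its agent's start cell $(s,s,0)$ or goal cell $(s,\theta(s),H)$. It
also receives its \emph{cavity bit}, which is $1$ when $\dist(s,v)\le t$ and $\dist(v,\theta(s))\le H-t$, and
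the cavity bits of its conflict neighbours.
\item[Flags.] In each round all cells read $k$ bits aggregated from the cell states.
\item[Output.] After a query-independent number $R$ of rounds, each cell outputs ON or OFF. The output is
\emph{correct} if each agent's ON cells form a nonempty union of time-increasing paths from its start cell to
its goal cell, and no conflict edge joins two ON cells.
\end{description}
A machine is \emph{one-directional} if it ignores all messages sent backward in $t$, or all messages sent
forward in $t$. A \emph{randomized} machine is a probability distribution on machines with a common $R$.
\end{definition}

The machines we construct use OR flags and output a single path for each agent.

\subsection{Machines and local rules}

\begin{definition}[Rules and planners]
The \emph{view} of agent $s$ at radius $\rho$ is the restriction of $\theta$ to $S\cap\Ball(s,\rho)$. A
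\emph{rule} of radius $\rho$ gives each agent $s$ an $H$-step walk from $s$ to $\theta(s)$, as a function of
$s$ and its view. It \emph{solves} $\theta$ if these walks form a schedule.

A \emph{$(\rho,\beta)$-planner} is a family of rules of radius $\rho$ indexed by \emph{advice words} in
$\{0,1\}^\beta$. It solves $\theta$ if one of its rules does. It solves a class of queries
\emph{constructively} if an advice word giving a swap-free schedule can always be chosen so that each of its
bits is a function of $\theta$ on a fixed ball of radius $\rho$.
\end{definition}

\begin{lemma}[Translation]
\label{lem:translate}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item For every $R$-round machine in $\CEA(k)$ there is an $(R+2H,kR)$-planner that solves every query on which
the machine is correct. If the machine is one-directional, the radius can be taken to be $3H$.
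\item If a $(\rho,\beta)$-planner solves all $d$-queries constructively, then a machine in $\CEA(k)$ outputs
its schedules in $O(\rho+H)+\lceil\beta/k\rceil$ rounds. If $\beta=0$, no flags are needed and the last term
is omitted.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each word of $kR$ bits, run the machine with its flags forced to that word. Give agent $s$ the
lexicographically first start-to-goal path among its ON cells. If there is none, give it a fixed walk to
$\theta(s)$. When the word is the true transcript and the machine is correct, these walks form a schedule.

The input at location $v$ depends only on the goals of agents starting in $\Ball(v,H)$, since all other goal
markers and cavity bits there are $0$. With the flags forced, information moves at most one location per round.
The walk of $s$ is read off from cells at locations in $\Ball(s,H)$. So the radius is at most $H+R+H$. In a
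one-directional machine a chain of messages contains at most $H$ temporal edges, and conflict edges do not
change the location. Hence $R$ can be replaced by $H$.

(b) A cell at location $v$ is joined to any last-layer cell at location $u$ by at most $\dist(u,v)+H+2$ edges:
change agent, wait until layer $H$, and then move while alternating between layers $H$ and $H-1$. After
$O(\rho+H)$ rounds of flooding, each cell therefore knows $\theta$ within distance $\rho+H$ of its location.
Designated cells now compute the advice bits and send them through the flags, $k$ per round. A cell $(s,v,t)$
with $\dist(s,v)\le H$ then knows the walk of $s$. All other cells output OFF.
\end{proof}

\begin{remark}[Bounded degree]
\label{rem:trim}
For $S=V$ one may delete the cells with $\dist(s,v)>H$. For fixed $H$ this leaves $N=\Theta(n^2)$ cells of
bounded degree. Lemma~\ref{lem:translate} still holds, because a message at $v$ can be relayed by the agent
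that starts at $v$.
\end{remark}

\section{Warm-up: an integer slope cannot be small}
\label{sec:warmup}

Let $\Phi(a)\in\Z^H$ list the fluxes sent through a band in steps $1,\dots,H$ when the total flux requested is
$a$. Suppose that, for some function $\Psi$, the sum $\Phi(a)+\Psi(b)$ depends only on $a+b$. Then
$\Phi(a+1)-\Phi(a)=\Psi(b+1)-\Psi(b)$, so $\Phi$ is affine. Its slope is an integer vector whose coordinates
sum to $1$. Hence some coordinate of $\Phi$ grows at least as fast as $a$.

We need this conclusion when the identity holds only for most pairs. The proof is a form of the
Blum--Luby--Rubinfeld argument~\cite{blr} on an interval.

\begin{lemma}[Robust integrality]
\label{lem:linear}
Let $M\ge1$ be an integer and $I=\{-2M,\dots,2M-1\}$. Let $\Phi,\Psi:I\to\Z^H$ and $\Xi:I+I\to\Z^H$, and
suppose that the coordinates of $\Phi(a)$ sum to $a$ for every $a$. Call $(a,b)\in I^2$ \emph{good} if
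\[
\Phi(a)+\Psi(b)=\Xi(a+b)\qquad\text{and}\qquad\|\Phi(a)\|_\infty<3M/2 .
\]
Then at least a fraction $1/100$ of the pairs are not good.
\end{lemma}

\begin{proof}
Suppose that fewer than $0.16M^2$ pairs are not good. For $1\le h\le3M$ let $I_h=\{a\in I:a+h\in I\}$, so that
$|I_h|\ge M$. Fewer than $0.32M^2$ pairs $(a,b)\in I_h^2$ have $(a+h,b)$ or $(a,b+h)$ not good. Hence there are
$b_h\in I_h$ and $E_h\subseteq I_h$ with $|E_h|<0.32M$ such that both $(a+h,b_h)$ and $(a,b_h+h)$ are good for
all $a\in I_h\setminus E_h$. Put $\lambda(h)=\Psi(b_h+h)-\Psi(b_h)$. The two good pairs have the same sum, so
\[
\Phi(a+h)-\Phi(a)=\lambda(h)\quad(a\in I_h\setminus E_h),
\qquad\text{and}\qquad \|\lambda(h)\|_\infty<3M .
\]
Let $h<3M$. Since $|I_{h+1}|\ge M>3\cdot0.32M$, some $a\in I_{h+1}$ has $a\notin E_{h+1}\cup E_h$ and
$a+h\notin E_1$. This gives $\lambda(h+1)=\lambda(h)+\lambda(1)$. Therefore $\lambda(3M)=3M\lambda(1)$, and
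$\|\lambda(1)\|_\infty<1$. As $\lambda(1)$ is an integer vector, it is zero. But its coordinates sum to $1$.
\end{proof}

The constant $1/100$ does not depend on $H$. This is why additional steps do not remove the obstruction.

\section{The main theorem}
\label{sec:main}

\begin{theorem}[Isoperimetric law]
\label{thm:main}
There is an absolute constant $C_0$ such that the following hold for every start set $S$ and all $k\ge0$,
$d\ge2$ and $H\ge C_0d$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item Some deterministic machine in $\CEA(k)$ outputs a swap-free schedule for every $d$-query in
$O(H+\sqrt d\,r_k(S))$ rounds.
\item Every randomized $R$-round machine in $\CEA(k)$ that is correct with probability at least $1/2$ on each
$2$-query has $R+H=\Omega(r_k(S)/H)$.
\end{enumerate}
In particular, the optimal number of rounds for $d$-queries satisfies $R+1=\Theta(r_k(S))$, with constants
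depending only on $d$ and $H$.
\end{theorem}

This section proves (b), and Section~\ref{sec:upper} proves (a). By (a), all the queries in (b) are feasible.

\subsection{The gadget}

Fix integers $\rho\ge H\ge2$. Put $M=10\rho$ and $I=\{-2M,\dots,2M-1\}$. A \emph{test square} is a
$16M\times16M$ square $Q\subseteq S$, with local coordinates $(x,y)\in[-8M,8M)^2$. It has three \emph{gates},
which are the column ranges
\[
\Gamma_1=[-3M,-2M),\qquad\Gamma_2=[-M,0),\qquad\Gamma_3=[M,3M).
\]
Given $(a_1,a_2)\in I^2$, put $a_3=-a_1-a_2$. A \emph{strand} is the set of locations in one column whose
$y$-coordinate has a given parity. In gate $j$ we activate the first $|a_j|$ strands, ordered by column and then
by parity, and give them the sign of $a_j$. They fit, because each column holds two strands.

\begin{lemma}[Three-gate permutation]
\label{lem:gadget}
For each $(a_1,a_2)\in I^2$ there is a permutation $\theta_{a_1,a_2}$ of $Q$ with the following properties.
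\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item It moves each location by at most $2$, and is the identity outside $Z=[-3M,3M]\times[-5M,5M]$.
\item In the rows $|y|<M$, it sends $(x,y)$ to $(x,y+2)$ on positive strands and to $(x,y-2)$ on negative
strands, and it fixes all other locations.
\end{enumerate}
\end{lemma}

\begin{proof}
There are equally many positive and negative strands, at most $4M$ of each. List the active strands from left
to right. Repeatedly pair two strands of opposite sign that are consecutive in the list, and delete them from
it. Paired strands lie in different gates.

For the $p$-th pair, draw the rectangle whose vertical sides lie in the two columns and whose horizontal sides
lie in the rows $\pm(M+p)$. Orient its boundary upward along the positive strand. On each vertical side,
corners included, mark the locations of the corresponding strand. On the horizontal sides, mark all locations
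other than the corners. Send each marked location to the next marked location along the boundary. No two
consecutive boundary locations are unmarked, so the displacement is at most $2$.

The marked sets of different pairs are disjoint. Distinct strands are disjoint, and distinct horizontal sides
lie in distinct rows. An active strand whose column is strictly between the columns of pair $p$ was paired
earlier, so its rectangle does not reach the rows $\pm(M+p)$. Fixing all unmarked locations gives (i) and (ii).
\end{proof}

\subsection{Conservation as a linearity test}

The \emph{control region} of $Q$ is $K=[-4M,4M]\times[1,6M]$. Its bottom side passes through the three gates.
Its other sides are at distance at least $M$ from $Z$.

\begin{lemma}[One test]
\label{lem:test}
Fix a rule of radius $\rho$ and horizon $H$, and a test square $Q$. There is a set $E_Q\subseteq I^2$ with
$|E_Q|\ge|I|^2/100$ that has the following property. If the rule solves a query that equals
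$\theta_{a_1,a_2}$ on $Q$, with $(a_1,a_2)\in E_Q$, then $K$ contains a vacancy at some time.
\end{lemma}

\begin{proof}
Let $\cA$ be the set of agents that start within distance $H$ of both ends of some edge of $\partial K$. No
other agent can enter or leave $K$. All views of agents in $\cA$ lie inside $Q$, since $H+\rho\le2\rho<M$.
For $j=1,2,3$, let $\cA_j$ consist of the agents of $\cA$ that start in the rows $|y|\le H$, within
horizontal distance $\rho$ of $\Gamma_j$. These sets are disjoint. Let $\cA_0$ be the rest of $\cA$. For
$j=0,\dots,3$, let the $t$-th coordinate of $F_j\in\Z^H$ be the net number of agents of $\cA_j$ that enter $K$
in step $t$.

\emph{(i) What each group sees.} For $j\ge1$, the view of an agent in $\cA_j$ lies in the rows $|y|\le2\rho$
and meets no gate other than $\Gamma_j$. By Lemma~\ref{lem:gadget}(ii), $F_j$ is a function of $a_j$ alone. An
agent in $\cA_0$ is either near the bottom side of $K$ and farther than $\rho$ from every gate, or near another
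side and farther than $\rho$ from $Z$. In both cases it sees the identity. So $F_0$ is constant.

\emph{(ii) Total flux.} Each walk ends at its goal, whether or not the rule solves the query. On each active
strand of $\Gamma_1$, exactly one agent in the rows $|y|<M$ has its start and goal on different sides of
$\partial K$. This agent is in $\cA_1$, because $H\ge2$. So the coordinates of $F_1(a_1)$ sum to $a_1$.

\emph{(iii) Capacity.} Agents of $\cA_1$ can cross $\partial K$ only along $M+2(\rho+H)\le14\rho$ edges of its
bottom side. In a schedule, an edge carries at most one agent in each direction per step. So if the rule solves
the query, then $\|F_1(a_1)\|_\infty\le14\rho<3M/2$.

\emph{(iv) Conservation.} If moreover $K$ is full at all times, then $F_0+F_1(a_1)+F_2(a_2)+F_3(a_3)=0$.

Apply Lemma~\ref{lem:linear} with $\Phi=F_1$, $\Psi=F_2$ and $\Xi(c)=-F_0-F_3(-c)$. Let $E_Q$ be the set of
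pairs that are not good.
\end{proof}

\subsection{The bandwidth trade-off}

A rule can survive a failed test only by bringing a vacancy into the test square. The boundary of the occupied
region limits how often it can do so.

\begin{theorem}[Radius, advice and boundary]
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\rho\ge H\ge2$ and $U\subseteq S$. There is
a distribution on $2$-queries, each a permutation of $S$, under which every $(\rho,\beta)$-planner of horizon
$H$ succeeds with probability at most
\[
2^{\,1+\beta+2H^2|\partial U|-|U|/(C\rho^2)} .
\]
\end{theorem}

\begin{proof}
Put $\Lambda=16M=160\rho$. We first find $m$ disjoint test squares inside $U$, where
\begin{equation}
\label{eq:packing}
m\ge\frac{|U|}{4\Lambda^2}-|\partial U|-1 .
\end{equation}
If $n<\Lambda$, take $m=0$. Otherwise partition $V$ into rectangles with sides in $[\Lambda,2\Lambda)$. At
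least $|U|/(4\Lambda^2)$ of them meet $U$. Each of these either lies inside $U$ or contains an edge of
$\partial U$. This proves~\eqref{eq:packing}.

In each test square choose $(a_1,a_2)\in I^2$ uniformly and independently, and use $\theta_{a_1,a_2}$ there.
Every other agent has its start as its goal.

Fix one rule. Let $X$ be the number of squares $Q$ whose pair lies in $E_Q$. These events are independent and
each has probability at least $1/100$. Hence
\[
\mathbb{E}\,2^{-X}\le(1-1/200)^m\le2^{-m/200}.
\]
In a schedule, $U$ is full at time $0$ and loses at most $|\partial U|$ agents per step. So it has at most
$t|\partial U|$ vacancies at time $t$, and at most $H^2|\partial U|$ test squares ever contain a vacancy. By
Lemma~\ref{lem:test}, the rule succeeds only if $X\le H^2|\partial U|$. By Markov's inequality this has
probability at most $2^{H^2|\partial U|-m/200}$. Sum over the $2^\beta$ rules and
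use~\eqref{eq:packing}, with $C=800\cdot160^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $U\subseteq S$ and take the distribution of Theorem~\ref{thm:lower} with $\rho=R+2H$. Some deterministic
machine in the support of the randomized one is correct with probability at least $1/2$ under it.
Lemma~\ref{lem:translate}(a) and Theorem~\ref{thm:lower} give
\begin{equation}
\label{eq:machine}
|U|\le C\,(R+2H)^2\,\bigl(2+kR+2H^2|\partial U|\bigr).
\end{equation}
This holds for every $U\subseteq S$. Hence $r=\lceil\sqrt{2C}\,\rceil H(R+2H)$ satisfies the inequalities that
define $r_k(S)$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

Dividing the requested flow equally among $O(d)$ phases is a local operation, but it asks for fractions of
agents. We round the fractions block by block. A block with vacancies can absorb its own rounding error. The
remaining blocks agree on a rounding through the advice.

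\subsection{Routing with a list of crowded blocks}

Each partition of $V$ in this section is the product with itself of a partition of $\{1,\dots,n\}$ into
intervals. For $n\ge100$, choose intervals with lengths in $[100,200)$, and call the resulting rectangles
\emph{patches}. Suppose all current intervals have length at most $\ell\le n$. Merging them greedily, and
joining the remainder to the last group, gives intervals with lengths in $[\ell,3\ell)$. We call this
\emph{coarsening to scale $\ell$}.

Given $d\ge1$ and $b\ge600d$, coarsen the patches to scale $L=200d$ to obtain \emph{tiles}. Coarsen the tiles
to scale $b$ to obtain \emph{blocks}. If $n<b$, there is a single block $V$. Two rectangles of one partition are
adjacent when they share a side.

\begin{theorem}[Local routing]
\label{thm:routing}
There is an absolute integer constant $C_1$ with the following property. Let $d\ge1$ and $b\ge600d$, and let
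$\cC$ be a set of blocks. Call a $d$-query \emph{admissible} if there is only one block, or if every block
outside $\cC$ has
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item at least $C_1d$ vacancies in the start configuration, or
\item at least $4$ vacancies in each of the start and goal configurations.
\end{enumerate}
Then an $(O(b),O(|\cC|\log(2d)))$-planner of horizon $C_1d$ solves all admissible queries constructively. The
same planner works for all start sets.
\end{theorem}

The proof occupies Sections~\ref{sec:normal}--\ref{sec:labels}. Put
\[
D=d+12L,\qquad q=2\cdot200^2D,\qquad W=200(q+D+1).
\]
All three are $O(d)$. We take $C_1$ large enough that $C_1d\ge4q$. If $n<3W$, every agent can see the whole
query and Lemma~\ref{lem:box} suffices. So assume $n\ge3W$. Every choice left open below is made
lexicographically.

\subsection{Normalization}
\label{sec:normal}

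An agent that leaves a tile $T$ starts within distance $d$ of its outside, and one that enters ends within that
distance. There are at most $4d|T|/L=|T|/50$ such locations. So the numbers of starts and of goals in $T$
differ by at most $|T|/50$.

If the smaller number is below $\lceil|T|/2\rceil$, raise it to that value by adding dummy agents with unused
starts and unused goals in $T$. A tile that receives dummies keeps at least $4$ vacancies in both
configurations, so the query stays admissible. Dummies are erased from the final schedule.

Each tile is now at least half full in both configurations. Choose new starts and new goals, within the same
tiles, so that each patch has at least $64$ of each. By Lemma~\ref{lem:box}, it takes $O(d)$ steps to reach
the new starts at the beginning, and $O(d)$ steps to pass from the new goals to the true ones at the end. From
now on, starts and goals are the new ones. They are at distance at most $D$, and the vacancy counts of the
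blocks have not changed.

Give each agent a \emph{reference path} in the patch graph from its start patch to its goal patch, first
horizontal and then vertical. It has length at most $D$. A horizontal edge is used only by agents that start in
one of $2D$ patches, and a vertical edge only by agents that end in one of $2D$ patches. So each edge lies on at
most $q$ reference paths. Let $f$ be the sum of the paths, regarded as flows. Then $|f(e)|\le q$.

The \emph{load} of a patch $P$ under a flow $x$ is its number of starts minus $\dv x(P)$. The load of a block is
the sum over its patches. For $0\le j\le q$ let $x_j=(j/q)f$. The load of $P$ under $x_j$ is a convex
combination of its numbers of starts and of goals. It therefore lies in $[64,|P|]$.

For adjacent blocks $B,B'$, let $\bar f(B,B')$ be the total of $f$ over the patch edges from $B$ to $B'$. The
\emph{advice} is the list of residues $\bar f(B,B')\bmod q$ over all adjacent pairs that include a block of
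$\cC$. It has at most $4|\cC|\lceil\log_2q\rceil$ bits. Each bit depends on the query in a fixed ball of
radius $O(b)$.

\subsection{Rounding into vacancies}

\begin{lemma}[Local rounding]
\label{lem:round}
There are integer flows $g_0=0,g_1,\dots,g_q=f$ on the patch graph such that $|g_j(e)-x_j(e)|\le6$ on every
edge, and each patch $P$ has load in $[60,|P|]$ under each $g_j$. On the edges that meet a block $B$, the flow
$g_j$ is determined by $j$, the advice, the values of $f$ on those edges, and the numbers of starts in the
patches of $B$.
\end{lemma}

\begin{proof}
Fix $0<j<q$. Write $x=x_j$ and $\bar x=(j/q)\bar f$.

\emph{(i) Between blocks.} Fix an orientation of each edge of the block graph. Let $z$ be the fractional part of
$\bar x$ on edges incident to $\cC$, and $0$ on all other edges. The advice determines $z$. Let $z'$ be its
rounding from Lemma~\ref{lem:integral}, and put $\bar g=\lfloor\bar x\rfloor+z'$. Then
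$|\bar g-\bar x|<1$ on every edge.

We claim that each block $B$ has load at most $|B|$ under $\bar g$. This is immediate if there is only one
block. If $B\in\cC$, its load is a rounding of its load under $\bar x$, which is at most the integer $|B|$. If
$B\notin\cC$, let $v_0$ and $v_1$ be its numbers of vacancies in the start and goal configurations. Under
$\bar x$ it has spare room $(1-j/q)v_0+(j/q)v_1$. This is at least $4$ in both cases of admissibility. Passing
to $\bar g$ changes the load by less than $4$, which proves the claim.

\emph{(ii) Along a side.} For adjacent blocks $B,B'$ in the fixed orientation, list the patch edges
$e_1,\dots,e_m$ from $B$ to $B'$ in order along the side. Define integers $g(e_i)$ through their partial sums.
For $i<m$, the $i$-th partial sum of $g$ is the floor of the $i$-th partial sum of $x$. The last partial sum is
$\bar g(B,B')$. Let $\varepsilon_i$ be the $i$-th partial sum of $g-x$, with $\varepsilon_0=0$. Then
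$|\varepsilon_i|<1$ and $g(e_i)-x(e_i)=\varepsilon_i-\varepsilon_{i-1}$.

Replace $x$ by $g$ on these edges. Let $P_i$ be the end of $e_i$ in $B$. For each $i<m$, add flow
$\varepsilon_i$ from $P_{i+1}$ to $P_i$, and add the opposite flow on the parallel edge in $B'$. The
divergence at $P_i$ is unchanged for $i<m$, and at $P_m$ it changes by $\varepsilon_m$. The same holds in $B'$
with the opposite sign.

Do this for all sides. Within a block, the changes of load have absolute values summing to less than $4$. Each
internal edge runs along at most one side, so it changes by less than $1$.

\emph{(iii) Inside a block.} All loads in $B$ now exceed $60$. Their total excess over the capacities $|P|$ is
less than $4$, and by (i) their sum is at most $|B|$. Send the excess to patches with spare room, along simple
paths inside $B$. This changes each edge by less than $4$ and puts every load in $[60,|P|]$.

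Finally apply Lemma~\ref{lem:integral} to the edges that meet $B$. The edges leaving $B$ already carry integers
and do not change. The loads stay between their integer bounds. The total error is less than $2$ on edges
between blocks, and less than $1+4+1$ on internal edges. Each step used only the data named in the statement.
\end{proof}

\subsection{Transport without labels}

Put $\delta_j=g_j-g_{j-1}$. Then $|\delta_j(e)|\le13$. In phase $j$ we realize $\delta_j$, without regard to
which agents cross. The use of disjoint lanes for this purpose follows~\cite{demaine}.

\begin{lemma}[One phase]
\label{lem:phase}
Suppose each patch holds as many agents as its load under $g_{j-1}$. There is a swap-free motion of $O(1)$
steps in which exactly $|\delta_j(e)|$ agents cross each patch edge $e$, all in the direction of $\delta_j$,
and each agent crosses at most one patch edge. The moves of the agents in a patch depend only on its contents
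and on $\delta_j$ at its sides.
\end{lemma}

\begin{proof}
For each patch edge $e$, select $|\delta_j(e)|$ of the $13$ central grid edges across the corresponding side.
Their ends in a patch $P$ are its \emph{entrances} and \emph{exits}, according to the direction of $\delta_j$.
Each is more than $30$ locations from the corners of $P$.

List these ports cyclically around $P$. As long as both kinds remain, pair an entrance and an exit that are
consecutive in the list, and delete them. There are at most $26$ pairs. Let ring $p$ be the cycle of locations
at depth $p$ from the outermost locations of $P$. The \emph{lane} of the $p$-th pair goes straight inward from
its entrance to ring $p$. It follows that ring along an arc between the two ports that passes no port still in
the list, and then goes straight outward to its exit.

The lanes are vertex-disjoint. Their straight parts are disjoint because the ports are far from the corners and
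the sides have length at least $100$. Their arcs lie on different rings. An arc on ring $p$ passes only ports
that were paired earlier, and the straight parts at those ports end before depth $p$. No lane contains an
unpaired port.

Use Lemma~\ref{lem:box} inside $P$ to make all exits occupied and all unpaired entrances vacant. There are
enough agents, since the load is at least $60$. There are enough vacancies, since the load under $g_j$ is at
most $|P|$. In one further step, every agent at an exit crosses to the neighbouring patch, and every other agent
on a lane advances along it. Each location that is entered is vacant or is being left, and no edge is used in
both directions.
\end{proof}

The $q$ phases take $O(d)$ steps. Together they send net flow exactly $f$ across the patch edges.

\subsection{Restoring the labels}
\label{sec:labels}

After the last phase, give each agent a \emph{residual walk} in the patch graph. It retraces the agent's moves
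back to its start patch, and then follows its reference path. Each residual walk has length at most $q+D$ and
ends in the agent's goal patch. Together the walks traverse each edge at most $14q$ times. As flows they sum to
$-f+f=0$.

\begin{lemma}[Zero flux is local]
\label{lem:labels}
All agents can now be brought to their goals in $O(d)$ swap-free steps. Each move depends only on the positions,
goals and residual walks of agents within distance $O(d)$.
\end{lemma}

\begin{proof}
Coarsen the patches to scale $W$, and call the resulting rectangles \emph{districts}. A residual walk spans
fewer than $W$ rows and columns, so it lies in a $2\times2$ group of districts. Call a step of a walk from one
district to another a \emph{hop}. Since the walks sum to zero, there are equally many hops in the two
directions between any two adjacent districts. Fewer than $12W/100$ patch edges leave a district $A$. So the
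number of hops out of $A$ is at most $14q\cdot12W/100\le W^2\le|A|$.

Regard both agents and vacancies as \emph{tokens}. Assign a distinct token of $A$ to each hop out of $A$, as
follows. The first hop of a walk gets that walk's agent. Each later hop gets a vacancy, or an agent whose walk
has no hop. There are enough tokens by the count above.

Pair the hops in opposite directions between each two adjacent districts, and exchange the tokens of each pair.
Consider a walk with hops $A_0\to A_1\to\dots\to A_h$ and tokens $\tau_1,\dots,\tau_h$, where $\tau_1$ is its
own agent. Token $\tau_i$ has now moved from $A_{i-1}$ to $A_i$. Next move $\tau_1$ to the position of
$\tau_h$, and move each $\tau_i$ with $i\ge2$ to the position of $\tau_{i-1}$. This puts $\tau_1$ in its goal
district and returns every borrowed token to its original district.

Each of these two permutations is a product of disjoint cycles, and each cycle lies in a $2\times2$ group of
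districts. Assign each cycle to one such group. According to the parities of their coordinates, the groups form
four families, and the groups in one family are disjoint. So four parallel applications of Lemma~\ref{lem:box}
realize each permutation. Every agent is then in its goal district, and one more application inside the
districts finishes the routing. There are constantly many operations, each of range and duration $O(W)=O(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:routing}]
Run the normalization, the $q$ phases, Lemma~\ref{lem:labels} and the final rearrangement of the tiles. Pad each
stage to a fixed duration by waiting. The total is at most $C_1d$ steps if $C_1$ is large enough.

The normalization and the flow $f$ depend on the query at range $O(d)$. Given the advice, the flows $g_j$
depend on it at range $O(b)$. Each phase extends the range of dependence by one patch, which adds $O(d)$ in
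total. The last two stages add $O(d)$, and an agent travels $O(d)$. So each walk is a function of the advice and
of the agent's view at radius $O(b)$. If wrong advice or an inadmissible query makes this local computation
fail, the agent is given a fixed walk to its goal.
\end{proof}

\subsection{Importing vacancies}

When $S$ is known offline, one preliminary step can move vacancies to where they are needed. The isoperimetric
condition supplies the cut condition for this.

\begin{lemma}[One step of preparation]
\label{lem:import}
Let $r,\Delta\ge1$ and $\beta\ge0$ be integers, and suppose that
\begin{equation}
\label{eq:iso}
|U|\le r^2(1+|\partial U|+\beta)\qquad\text{for all }U\subseteq S .
\end{equation}
If every block has at least $5\Delta r^2$ locations, then one swap-free step leads from $S$ to a configuration
in which at most $\beta$ blocks have fewer than $\Delta$ vacancies.
\end{lemma}

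\begin{proof}
Give each block $\Delta$ new \emph{terminal} vertices, each with an incoming arc from every location of the
block and no outgoing arc. Take a largest family of vertex-disjoint paths from vacancies to terminals. By
Menger's theorem its size is $|X|+|Y|$, where $X\subseteq V$, the set $Y$ consists of terminals, and $X\cup Y$
meets every path from a vacancy to a terminal. Let $\cB$ be the set of blocks that have a terminal outside $Y$.
Then the family misses at most $\Delta|\cB|-|X|$ terminals.

Let $U$ consist of the locations outside $X$ that cannot be reached from a vacancy by a path avoiding $X$. Then
$U\subseteq S$. Every edge of $\partial U$ ends in $X$, so $|\partial U|\le4|X|$. Every block of $\cB$ lies in
$U\cup X$. By~\eqref{eq:iso},
\[
5\Delta r^2|\cB|\le|U|+|X|\le r^2(1+\beta+5|X|).
\]
The number of missed terminals is thus at most $(1+\beta)/5$. Being an integer, it is at most $\beta$.

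Move every agent on a path one location toward the vacancy at which the path begins. This is a swap-free step.
It leaves the last grid location of each path vacant. So each block with no missed terminal has at least
$\Delta$ vacancies.
\end{proof}

\begin{theorem}[Isoperimetry suffices]
\label{thm:upper}
Let $C_0=2C_1+1$. If $S$ satisfies~\eqref{eq:iso}, then for every $d\ge1$ an
$(O(d+\sqrt d\,r),O(\beta\log(2d)))$-planner of horizon $C_0d$ solves all $d$-queries on $S$ constructively.
\end{theorem}

\begin{proof}
Put $\Delta=2C_1d$ and $b=\max\{1200d,\lceil\sqrt{5\Delta}\,r\rceil\}$. Take the blocks for displacement $2d$
and scale $b$. If there is only one block, apply Theorem~\ref{thm:routing} with $\cC=\varnothing$. Otherwise
perform the step of Lemma~\ref{lem:import}, and let $\cC$ be the set of blocks left with fewer than $\Delta$
vacancies. Both the step and $\cC$ are independent of the query, and $|\cC|\le\beta$. What remains is an
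admissible $2d$-query, and Theorem~\ref{thm:routing} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Theorem~\ref{thm:upper} with $r=r_k(S)$ and $\beta=kr$, and let the agents wait until time $H$. By
Lemma~\ref{lem:translate}(b), the number of rounds is $O(H+\sqrt d\,r+r\log(2d))=O(H+\sqrt d\,r)$. If $k=0$,
there is no advice to send.
\end{proof}

\section{Implications for robots and for hardware}
\label{sec:implications}

\subsection{Decentralized robots}

In a \emph{range-$\kappa$ protocol}, each robot knows $n$, its own coordinates and its own goal. The robots
share a random string. In each step, every robot exchanges one message of arbitrary size with each robot within
distance $\kappa$, and then moves or waits.

\begin{corollary}[No decentralized constant stretch]
\label{cor:robots}
Let $S=V$ and let $\kappa$ be an integer with $1\le\kappa\le n$. Every $2$-query has a swap-free schedule of
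horizon $O(1)$. The least $H$ for which a range-$\kappa$ protocol executes a schedule of horizon $H$, with
probability at least $1/2$ on each $2$-query, is $\Theta(n/\kappa)$.
\end{corollary}

\begin{proof}
The first statement is due to~\cite{demaine,yu}; it is also Theorem~\ref{thm:upper} with $r=n$. The robots can
learn the whole query in $\lceil2n/\kappa\rceil$ steps while waiting, and then execute such a schedule.

For the lower bound, fix the random string and let the protocol run regardless of collisions. By induction, the
robots at location $v$ at time $t$, and their states, are determined by the query on $\Ball(v,(\kappa+1)t)$. So
each walk is determined by the view at radius $(\kappa+2)H$. Replacing each walk that misses its goal by a
fixed walk to the goal gives a rule. Theorem~\ref{thm:lower}, with $U=V$ and $\beta=0$, now gives
$n^2\le2C(\kappa+2)^2H^2$.
\end{proof}

By Lemma~\ref{lem:box}, range-one robots can realize an \emph{arbitrary} permutation in $O(n)$ steps. So at
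constant range, the promise that every goal is within distance two improves the worst case by only a constant
factor.

\subsection{Unknown start sets}

Call a query \emph{$\ell$-porous} if neither its starts nor its goals fill an $\ell\times\ell$ square. Call a
rule \emph{start-oblivious} if it is the same for all start sets. Such a rule is deterministic, receives no
advice, and learns about $S$ only through the agent's view.

\begin{theorem}[The largest full square sets the scale]
\label{thm:porous}
Let $2\le d,\ell\le n$. Among start-oblivious rules that solve all $\ell$-porous $d$-queries, the least sum of
radius and horizon is $\Theta(d+\ell)$. This order is attained with horizon $O(d)$.
\end{theorem}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:routing} with $b=\max\{600d,2\ell\}$ and $\cC=\varnothing$. If there
is more than one block, each contains four disjoint $\ell\times\ell$ squares and so satisfies (ii).

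For the lower bound, we have $H\ge d$, and we may enlarge the radius $\rho$ to be at least $H$. It remains to
show $\rho=\Omega(\ell)$, so suppose $4\rho+5<\ell$. Take any $2$-query on the full grid and two agents whose
starts are within distance $2H$. Delete all agents outside their two views. The remaining starts and goals fit
in a square of side $4\rho+5$, so the remaining query is $\ell$-porous. The two views are unchanged, so the rule
gives these agents walks that do not collide. Agents that start farther apart cannot collide. The rule
therefore solves every $2$-query on the full grid. Theorem~\ref{thm:lower} gives
$\rho\ge n/\sqrt C\ge\ell/\sqrt C$.
\end{proof}

\subsection{What bidirectionality buys}

\begin{corollary}[The full grid]
\label{cor:direction}
Let $S=V$. Fix $d\ge2$ and $H\ge C_0d$, and let $n$ be large. For $1\le k\le n^2$, the optimal number of rounds
for $d$-queries is $\Theta(n^2/k)$ for one-directional machines and $\Theta((n^2/k)^{1/3})$ for unrestricted
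machines. For $k=0$, no one-directional machine solves all $d$-queries, and the optimum for unrestricted
machines is $\Theta(n)$. The same holds for randomized machines with success probability $1/2$. The constants
depend on $d$ and $H$.
\end{corollary}

\begin{proof}
The unrestricted bounds are Theorem~\ref{thm:main}. For one-directional machines,
Lemma~\ref{lem:translate}(a) and Theorem~\ref{thm:lower} give $n^2\le9CH^2(2+kR)$. Conversely, only $O(n^2)$
goal markers can be nonzero. Sending them through the flags reveals the query to every cell and uses no local
channel.
\end{proof}

On the bounded-degree fabric of Remark~\ref{rem:trim}, with one flag, a second temporal direction thus lowers
the cost from $\Theta(N)$ to $\Theta(N^{1/3})$ rounds. A longer horizon cannot lower the total time further. For
every $H\ge2$, inequality~\eqref{eq:machine} with $U=V$ gives
$R+H=\Omega(\min\{n,(n^2/k)^{1/3}\})$.

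\section{Related work}
\label{sec:related}

\subsection{Constant-stretch motion planning}

Apart from~\cite{aono}, the closest results are the centralized algorithms of Demaine et al.~\cite{demaine} and
Yu~\cite{yu}. We follow their outline of tiling the grid, splitting a flow into small parts and realizing the
parts along disjoint paths. What is new in Section~\ref{sec:upper} is that the splitting is computed locally,
with vacancies or short advice taking the place of a global decomposition.

Yu motivates the global treatment of flows by a rotation of the outer ring of the grid. That instance alone is
solved locally, by letting each agent step to its goal, so a lower bound has to use several streams at once.
Fekete et al.~\cite{connected} extend constant stretch to connected labelled swarms of sufficient scale. They
name distributed implementation as a direction of interest and point to distributed flow algorithms. Densely
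packed polyominoes are treated centrally in~\cite{polyomino}. We know of no earlier lower bound on the locality
of constant-stretch planning on the open grid.

\subsection{Other neighbours}

\paragraph{Locality on grids.}
Our rules are local algorithms in the sense of~\cite{linial,naor}, with coordinates given. The nearest proof we
know is the coordination lower bound that Brandt et al.~\cite{brandt} use for $3$-colouring grids. There,
locality forces an integer quantity to change by equal increments until it violates a bound. Their argument
varies identifiers. Ours varies the requested flux, and the linearity test~\cite{blr} makes it robust enough for
independent repetition.

\paragraph{Flux invariants.}
Index theories for reversible and quantum cellular automata relate vanishing flux to circuits of local
operations~\cite{kari,gnvw,freedman}. Lemma~\ref{lem:labels} is a finite routing statement in that spirit.
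Rounding a flow first along the boundaries of regions and then inside them, as in Lemma~\ref{lem:round}, is also
a step in the Borel circle squaring of Marks and Unger~\cite{marks}.

\paragraph{Meshes with a bus.}
The exponent $1/3$ is classical for tasks such as finding a maximum on a mesh with a global
bus~\cite{stout,bokhari}. It arises here from the same balance between the side of a block and the number of
blocks. In our problem, however, every constraint on the output is local.

\section{Discussion}
\label{sec:discussion}

\subsection{What is not claimed}

\begin{enumerate}[leftmargin=1.8em,itemsep=3pt]
\item \textbf{Tightness in $d$ and $H$ for general $S$.} The two parts of Theorem~\ref{thm:main} match when
these parameters are fixed. We have not optimized the absolute constants, which are large.
\item \textbf{Bounded-state hardware.} The lower bounds cover it. The upper bounds use the large states and
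messages that $\CEA(k)$ permits.
\item \textbf{Other arrival conventions.} The lower bounds apply to deadlines when agents stay at their goals.
They do not cover agents that vanish on arrival. The upper bounds allow an agent to visit its goal before time
$H$.
\item \textbf{Typical instances.} The hard queries are designed. We make no statement about benchmark
distributions.
\end{enumerate}

\subsection{Status of each claim}

Lemma~\ref{lem:box}, Lemma~\ref{lem:integral} and Menger's theorem are quoted. All other numbered results are
proved above. None depends on a computation, and none has been machine-checked.

\subsection{Future work}

For a general known start set, we do not know the optimal value of $R+H$ when $H$ may grow. Our count allows a
vacancy to serve a different test square in every step, which may be too generous. It also remains to decide
whether constant-size states achieve Theorem~\ref{thm:main}(a), what the law is in higher dimensions, and
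whether shared entanglement changes it.

\section{Conclusion}

Short schedules exist on the open grid at every density, but on a full grid they cannot always be found from
nearby information. Agents in a full region must divide an integer flux among time steps, and a local rule
cannot divide it evenly. A vacancy removes the difficulty in its block by absorbing a rounding error. A few
global bits remove it by coordinating the rounding. At fixed displacement and horizon these two resources
determine the round complexity: $r$ rounds suffice, up to constants, exactly when every occupied set $U$
satisfies $|U|\le r^2(1+|\partial U|+kr)$.

\end{document}
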